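# The Evaluation Complexity of Finding a Zero of a Tangent Vector Field on a Closed Riemannian Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal M$ be a closed connected Riemannian manifold of dimension $n\ge2$ with nonzero Euler characteristic. We determine how many evaluations of a tangent vector field $F$ with $\|\nabla^rF\|\le L$ are needed, in the worst case, to find a point where $\|F\|\le\varepsilon$. When $L/\varepsilon$ exceeds a threshold depending on $\mathcal M$ and $r$, the answer is $D(\mathcal M)(L/\varepsilon)^{(n-1)/r}$, up to factors depending only on $n$ and $r$. Here $D(\mathcal M)$ is the least total area of successive cuts needed to trap a point of $\mathcal M$. A deterministic derivative-free method attains the upper bound. The lower bound holds even for randomized methods that see all derivatives of $F$. One step of the proof shows that randomization improves the search for a vertex by edge cuts, in any graph, by at most an absolute constant factor.

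**Keywords.** Tangent vector field, Riemannian manifold, derivative-free method, Poincaré–Hopf theorem, randomized lower bound.

**AMS subject classifications.** 65H10, 65Y20, 68Q17, 53C23.

## 1 Introduction

Let $\mathcal M$ be a closed connected smooth Riemannian manifold of dimension $n\ge2$, with Riemannian connection $\nabla$ and Euler characteristic $\chi$. Given a tangent vector field $F$ and a tolerance $\varepsilon>0$, we seek $X\in\mathcal M$ such that
$$\|F(X)\|\le\varepsilon. \tag{1.1}$$
If $\chi\ne0$, the Poincaré–Hopf theorem guarantees a solution for every continuous $F$.

Equations of this kind include invariant subspace problems and eigenvector-dependent eigenvalue problems on Grassmann manifolds. The Riemannian Newton method [1] needs the Jacobian $JF$ and a good starting point. Yao, Zhao, Bai and Jin [19] therefore looked for a globally convergent method that uses only values of $F$, and proposed one of Polak–Ribière–Polyak type. Their theorem states that either $\liminf\|F(X_k)\|=0$, or $\langle JF[F],F\rangle=0$ at the accumulation points. The second alternative need not locate a zero. For a rotation field on the sphere, it holds everywhere. This leaves open what a guaranteed solution costs, how the cost depends on the manifold, and whether Jacobians reduce it.

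For Brouwer's problem on a cube with Lipschitz data, Hirsch, Papadimitriou and Vavasis [12] proved an exponential lower bound. Chen and Deng [5] found the exact deterministic exponent $n-1$. Chen and Teng [6] obtained the same exponent for randomized methods on the grid, and Brânzei and Li [4] treated a bounded number of rounds. Goldberg and Hollender [11] proved that the problem on even-dimensional spheres is PPAD-complete. For general domains, the closest work is that of Friedl, Ivanyos, Santha and Verhoeven [9], who solve Sperner problems on pseudomanifolds by means of graph separators. Llewellyn, Tovey and Trick [15] used a related separation game for deterministic local search. We know of no earlier bounds that match in their dependence on an arbitrary manifold.

The relevant geometric quantity is defined as follows. A *dissection* of $\mathcal M$ is a finite binary tree of sets of finite perimeter, with root $\mathcal M$, in which each internal set $A$ is partitioned into its children $A_1,A_2$. This split costs the area of the interface,
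$$\tfrac12(\operatorname{Per}A_1+\operatorname{Per}A_2-\operatorname{Per}A).$$
The cost of a leaf is the sum of the costs of the splits above it. The *dissection depth* is
$$D(\mathcal M):=\lim_{\rho\downarrow0}\ \inf_{\substack{\text{dissections with leaves}\\ \text{of diameter}\le\rho}}\ \max_{\text{leaves}}\ \text{cost}.$$

Fix an integer $r\ge1$, and let $\mathcal F(r,L)$ be the class of $C^r$ fields with $\|\nabla^rF\|\le L$ in operator norm. The manifold is known, and only queries to $F$ are counted. We compare two complexities.

- $Q_{\rm det}$ is the least number of values $F(X)$ with which a deterministic method solves (1.1) for all $F\in\mathcal F(r,L)$.
- $Q_{\rm ran}$ is the least number of queries with which a randomized method solves (1.1) with probability at least $2/3$ for each such $F$. Here a query returns the germ of $F$ at a point, and hence all its derivatives there.

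We prove that if $\chi\ne0$ and $L/\varepsilon\ge\kappa_0(\mathcal M,r)$, then
$$c\,D(\mathcal M)\Big(\frac L\varepsilon\Big)^{\frac{n-1}r}\le Q_{\rm ran}\le Q_{\rm det}\le C\,D(\mathcal M)\Big(\frac L\varepsilon\Big)^{\frac{n-1}r}. \tag{1.2}$$
Throughout, $c$ and $C$ denote positive constants that depend only on $n$ and $r$. In particular, they depend on neither the metric nor the topology of $\mathcal M$.

The upper bound uses the classical idea of bisection by topological degree [14, 9], with the cuts chosen optimally. The main contribution is the lower bound. It shows that every successful method can be converted into a dissection of $\mathcal M$.

Section 2 describes the method, and section 3 analyzes it. Section 4 proves the lower bound. Section 5 gives examples and treats $\chi=0$, and section 6 concludes.

## 2 A Riemannian Derivative-free Dissection Method

We use the following consequence of the triangulation theorem in [2]. There is $\Lambda=\Lambda(n)$ such that, for all sufficiently small $\delta$, the manifold $\mathcal M$ is $\Lambda$-bi-Lipschitz homeomorphic to a complex of regular simplices of edge length $\delta$, with its path metric.

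Divide each simplex into $n+1$ combinatorial cubes. After enlarging $\Lambda$, we may regard $\mathcal M$ as a complex of Euclidean cubes of side $\delta$, called *blocks*. Let $G$ be the graph whose vertices are the blocks and whose edges are their common facets. It is connected and $2n$-regular. Dividing each block into $N^n$ *cells* of side $h=\delta/N$ gives a graph $G_N$ in the same way.

A *dissection* of a vertex set $A$ of a graph is a binary tree of partitions with root $A$ and singleton leaves. A vertex *pays* for every edge cut by the split of a set containing it. Let $D(A)$ be the least possible maximum payment. For a whole graph, this is the edge ranking number [13].

A dissection of $A$ restricts to any $B\subset A$, and a vertex of $B$ then pays only for those of its former edges that lie inside $B$. Hence $D$ is monotone. We write $\partial B$ for the set of edges leaving $B$.

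If $N$ is a power of two, we may follow an optimal dissection of $G$ and then halve the remaining block along its coordinates in cyclic order. This gives
$$D(G_N)\le(D(G)+2n)N^{n-1}. \tag{2.1}$$

**Lemma 2.1.** *Let $\operatorname{Ch}(\mathcal M)>0$ be the Cheeger constant. Then*
$$D(\mathcal M)\ge\tfrac12\operatorname{Ch}(\mathcal M)\operatorname{vol}(\mathcal M), \tag{2.2}$$
$$c\,D(\mathcal M)\le\delta^{n-1}D(G)\le C\,(D(\mathcal M)+\delta^{n-1}). \tag{2.3}$$

**Proof.** A leaf, together with the siblings of the sets on its branch, forms a partition $\{P_i\}$ of $\mathcal M$. By telescoping, the cost of the leaf is $\frac12\sum_i\operatorname{Per}P_i$. If the leaves are small and we always follow the child of larger volume, each $P_i$ has at most half of the total volume. This proves (2.2).

The first inequality in (2.3) follows from (2.1) as $N\to\infty$, because $D(G)\ge1$.

For the second, take a dissection of $\mathcal M$ with leaves of diameter at most $\delta$. Send each block down the tree, always to a child containing the larger share of its Euclidean measure. Each leaf receives at most $C$ blocks, which can then be separated at cost at most $C$.

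Fix a leaf and its partition $\{P_i\}$. Apart from that last cost, a block sent to this leaf pays for the adjacent pairs of blocks sent to different $P_i$. Let $U$ be the interior of the union of such a pair. No $P_i$ contains more than $3/4$ of $U$, since otherwise both blocks would be sent to it. The relative isoperimetric inequality in a box gives
$$\sum_i\operatorname{Per}(P_i;U)\ge\frac c\delta\sum_i\min\{|P_i\cap U|,|U\setminus P_i|\}\ge c\,\delta^{n-1}.$$
The sets $U$ have overlap at most $2n$. Summing over the pairs completes the proof. ∎

From now on, fix a Morse function on $\mathcal M$. Fix $\delta$ so small that $\delta^{n-1}\le D(\mathcal M)$ and there are at least as many blocks as critical points. Then
$$c\,D(\mathcal M)\le\delta^{n-1}D(G)\le C\,D(\mathcal M). \tag{2.4}$$

Consider a cell $Q$. Use normal coordinates at its center and the radially parallel frame. Taylor's formula along geodesics shows that, on a ball of radius $Ch$ containing $Q$, the field $F$ is within $CLh^r$ of a polynomial of degree less than $r$. Interpolation at a fixed unisolvent set, scaled to this ball, uses $\binom{n+r-1}{n}$ evaluations and yields a model $F_Q$ with
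$$\|F_Q-F\|\le C_1Lh^r\quad\text{on }Q,\qquad C_1=C_1(n,r).$$
To *inspect* $Q$ means to compute $F_Q$ and, if $\min_Q\|F_Q\|\le3\varepsilon/4$, to stop and return a minimizer.

If $F$ has no zero on the boundary of a union $A$ of cells, let $\operatorname{ind}(F,A)$ be its total index in $A$. The index is additive and is invariant under homotopies without boundary zeros. It vanishes if $F$ has no zero in $A$, and $\operatorname{ind}(F,\mathcal M)=\chi$; see [16].

**Algorithm 2.2** (Derivative-free dissection method)

- **Step 0.** Let $N$ be the least power of two with $C_1L(\delta/N)^r\le\varepsilon/4$. Take the dissection of $G_N$ used in (2.1). Set $A:=\mathcal M$.
- **Step 1.** If $A$ is a single cell, inspect it.
- **Step 2.** Let $A_1,A_2$ be the children of $A$. For each facet between them, inspect one cell containing that facet.
- **Step 3.** Replace $A$ by a child $A_i$ with $\operatorname{ind}(F,A_i)\ne0$, and go to Step 1.

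## 3 Convergence Analysis

**Theorem 3.1.** *Suppose $\chi\ne0$ and $L/\varepsilon$ is sufficiently large, depending on $\mathcal M$ and $r$. For every $F\in\mathcal F(r,L)$, Algorithm 2.2 is well defined and returns a solution of (1.1) after at most $C\,D(\mathcal M)(L/\varepsilon)^{(n-1)/r}$ evaluations.*

**Proof.** The models have error at most $\varepsilon/4$, so any returned point satisfies (1.1). If an inspection does not stop the method, then $\|F\|>\varepsilon/2$ on that cell.

At Step 3, the boundaries of $A_1$ and $A_2$ are covered by such cells. Glue the models by a partition of unity. On these boundaries, the linear homotopy from $F$ to the glued model has no zero. Hence both indices are defined and are determined by the data. Their sum is $\operatorname{ind}(F,A)$, which is nonzero by induction.

If a single cell is reached, it contains a zero, and its inspection stops the method. The number of inspections is at most $(D(G)+2n)N^{n-1}+1$. Since $N\le C\delta(L/\varepsilon)^{1/r}$, the bound follows from (2.4). ∎

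## 4 A Matching Lower Bound

We need four lemmas. The first removes randomness from dissections. The second converts a strategy in a search game into a random dissection. The last two allow us to encode that game in a vector field.

Let $\bar D(A)$ be the minimum, over probability distributions on dissections of $A$, of the largest expected payment of a vertex. The sum of all payments is Dasgupta's clustering cost [7]. The exchange argument for (4.1) below is the one used to show that a minimum hitting set of a bramble is well linked [18].

**Lemma 4.1.** *For every vertex set $A$ of a finite graph, $D(A)\le320\,\bar D(A)$.*

**Proof.** Let $\bar D_2(A)$ be the maximum of $\min\{\bar D(B),\bar D(B')\}$ over disjoint nonempty $B,B'\subset A$, and let it be $0$ for a singleton. Both $\bar D$ and $\bar D_2$ are monotone, and $\bar D_2\le\bar D$. We prove by induction on $|A|$ that
$$D(A)\le160\,(\bar D(A)+\bar D_2(A)).$$
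We work in the subgraph induced by $A$. A disconnected set can be split at no cost, so assume that $A$ is connected and $|A|\ge2$.

Fix an optimal random dissection of $A$, and put $g=\bar D(A)-\bar D_2(A)$. The first split cuts at least one edge, for which every vertex pays. This edge cannot lie inside both of two disjoint sets. Restricting to one of the two therefore saves at least $1/2$ in expectation, so $g\ge1/2$.

It suffices to partition $A$ into proper subsets, cutting at most $160g$ edges, so that $\bar D+\bar D_2$ drops by at least $g$ on every part.

Call $B\subset A$ *heavy* if $\bar D(B)>\bar D_2(A)$, and *light* otherwise. Singletons and the empty set are light, $A$ is heavy, and no two heavy sets are disjoint. Every light set has the required drop.

Among all partitions of $A$ into light sets, choose one whose set $S$ of cut edges is smallest. We are done if $|S|\le160g$, so assume $|S|>160g$. If $B_1,\dots,B_j$ are disjoint light sets, then
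$$\#\{e\in S:\ e\text{ has an end in }B_1\cup\dots\cup B_j\}\le|\partial B_1\cup\dots\cup\partial B_j|. \tag{4.1}$$
Otherwise, removing the $B_i$ from the old parts and adding them as new parts would cut fewer edges.

Put $K=\lceil8g\rceil\le10g$. Descend the random dissection through heavy sets, stopping just before the total number of cut edges would exceed $K$. Until then a heavy child always exists, since otherwise we would have a partition into light sets with at most $K$ cut edges. Let $T$ be the random heavy set at which we stop.

By (4.1), at most $K$ edges of $S$ have an end outside $T$. Also $|\partial T|\le K$. Counting the next split, we can choose a set $E$ of exactly $K$ edges for which every vertex of $T$ pays.

Let $f(v)=\Pr(v\notin T)$. Then $\sum_{uv}|f(u)-f(v)|\le K$, where the sum is over edges. By averaging over levels, there is $\lambda\in[1/8,1/4]$ such that
$$A'=\{v:f(v)\le\lambda\}\quad\text{satisfies}\quad|\partial A'|\le8K.$$
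An edge with an end outside $A'$ has an end outside $T$ with probability greater than $1/8$. Hence at most $8K$ edges of $S$ have an end outside $A'$. If $A'$ were light, (4.1) would give $|S|\le16K\le160g$. Thus $A'$ is heavy, and $A\setminus A'$ is light.

Let $B,B'\subset A'$ be disjoint and nonempty. For one of them, say $B$, the expected number of edges of $E$ not inside $B$ is at least $K/2$. On restricting the dissection to $B$, each $v\in B$ saves in expectation at least
$$K/2-Kf(v)\ge K/4\ge2g.$$
Therefore $\bar D_2(A')\le\bar D(A)-2g=\bar D_2(A)-g$. In particular $A'\ne A$, and $\{A',A\setminus A'\}$ is the required partition. ∎

We now define the search game. Put $\eta=10^{-3}$. For all large $t$ there is a $10$-regular graph $H$ on $t$ vertices such that
$$|\partial B|\ge|B|\quad\text{whenever }|B|\le2t/3.$$
Indeed, a random $10$-regular graph has isoperimetric number greater than $2$ with high probability [3].

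Let $H'$ be obtained from $H$ by deleting at most $\eta t$ vertices. A *network of size $t$* is the Cartesian product $\Gamma$ of $G$ and such a graph $H'$. Thus each block carries a copy of $H'$, and corresponding nodes of adjacent blocks are joined. Orient the edges arbitrarily, and let $\operatorname{div}$ denote outflow minus inflow.

Fix an integer $k\ge1$ and a probability law $\mu$ on $\mathbb Z$ with
$$e^{-\gamma}\le\mu(j+1)/\mu(j)\le e^\gamma\quad\text{for all }j. \tag{4.2}$$
A node $z$ is hidden, and independent values $\theta_e\sim\mu$ are placed on the edges. The player is told the vector $\operatorname{div}\theta-k\mathbf 1_z$. The player then *opens* nodes one at a time, seeing $\theta$ on the incident edges, and wins by opening $z$. Condition (4.2) hides small shifts in the same way as the noise used in differential privacy [8].

**Lemma 4.2.** *Fix $G$ and $k$, and let $t\to\infty$ with $\gamma\log t\to0$. Suppose a randomized player opens at most $W$ nodes and wins with probability at least $3/5$ for every $z$. Then $W\ge c\,t\,D(G)$ for all large $t$.*

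**Proof.** Call a block *marked* once at least $\eta t$ of its nodes have been opened. Put $\ell=\lceil25\log t\rceil$. Call a node *good* if its block is unmarked and it reaches more than $t/2$ nodes by paths of length at most $\ell$ that stay in the block and avoid all opened nodes. A node that is not good never becomes good later.

*An unmarked block has at least $0.96t$ good nodes.* Remove from $H$ the edges at deleted or opened vertices. There are at most $20\eta t$ of them. Write $\partial'$ for the boundary in the remaining graph. Choose an inclusion-maximal set $Z$ with $|Z|\le2t/3$ and $|\partial'Z|\le|Z|/2$. Expansion gives $|Z|\le40\eta t$.

By maximality, any nonempty $B$ disjoint from $Z$ with $|B|\le t/2$ has more than $|B|/2$ remaining edges to the complement of $Z\cup B$. Thus balls in the complement of $Z$ grow by a factor of at least $21/20$ per step until they exceed $t/2$. Every vertex outside $Z$ is therefore good.

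*Good nodes have nearly equal likelihoods.* Fix the player's coins. A transcript $\tau$ consists of the initial vector and a sequence of openings with their answers. Let $a_\tau(z)$ be its probability when $z$ is hidden.

Suppose $z,z'$ are good after $\tau$, and their blocks lie in the same component of $G$ with the marked blocks removed. Two sets of more than $t/2$ nodes in adjacent blocks contain corresponding nodes. Hence $z$ and $z'$ are joined by a path of unopened nodes of length at most $|G|(2\ell+1)$.

Add $k$ units of flow along this path from $z'$ to $z$. This is a bijection from the values of $\theta$ consistent with $(\tau,z)$ to those consistent with $(\tau,z')$. By (4.2), uniformly in $\tau,z,z'$,
$$a_\tau(z')=(1+o(1))\,a_\tau(z). \tag{4.3}$$

*Construction of a random dissection.* We describe the branch containing a given block $u$. Choose the player's coins and, independently, one uniformly random node $z_v$ in each block $v$. Call $z_v$ *eligible* if it is good and $v$ lies in the current component of $u$.

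We run the player with invented answers. Keep one eligible node as a reference, and replace it by the first eligible node in a fixed order when it ceases to be eligible. Draw the initial vector from its law under the reference. When the player asks to open a node, do the following.

1. Record the node as opened. If this marks a block in the current component, split that block off and split the rest into components.
2. Stop if $u$ is marked or no eligible node remains. Otherwise update the reference.
3. Draw the answer from its conditional law, given the transcript so far, with the reference as the hidden node.

At each change of reference, both nodes were eligible before the current request. So (4.3) applies, and the conditional law is defined.

The procedure depends on $u$ only through the parts containing $u$. Running it on all branches therefore defines a random partial dissection of $G$. In it, every block pays at most $2nW/(\eta t)$.

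*Probability of isolating $u$.* Let $z$ be a node of $u$, and let $\tau$ be a transcript after which $z$ is good. With probability at least $0.96$ over the choice of the $z_v$, the node $z_u$ is also good after $\tau$. In that case an eligible node exists throughout $\tau$.

The probability of producing $\tau$ is then a telescoping product of conditional probabilities, with at most $|G|$ changes of reference. By (4.3) it equals $(1+o(1))a_\tau(z)$. Thus the procedure produces $\tau$ with probability at least $0.9\,a_\tau(z)$.

Sum this over the transcripts after which $z$ is good but the next request makes it not good. None of these extends another. If $z$ is good initially, every winning play passes through one of them. Averaging over the coins, we find that $z$ ends up not good with probability at least $0.9\cdot0.6=0.54$. This also holds trivially if $z$ is not good initially.

If $u$ remains unmarked, at most $5\%$ of its nodes end up not good. Averaging over $z$ shows that $u$ is marked, and hence isolated, with probability at least $1/3$.

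Repeat the procedure independently, restricting it to the current parts. This gives $\bar D(G)\le6nW/(\eta t)$. Now apply Lemma 4.1. ∎

Next we pass from integer flows to vector fields. By a diffeomorphism, move the critical points of the fixed Morse function to the centers of distinct blocks, so that its Morse coordinates are orthonormal there. Let $V$ be its gradient.

Take $N$ odd, so that the zeros of $V$ are centers of cells. Let $\omega(Q)\in\{0,\pm1\}$ be the index of $V$ in the cell $Q$. Then $\sum_Q\omega(Q)=\chi$.

**Lemma 4.3.** *Let $B_0=B_0(n)$ be given, and let $N$ be odd and large. To each integer flow $\Theta$ on $G_N$ with $|\Theta|\le B_0$ one can assign a smooth field $F_\Theta$ with the following properties.*

1. *$\|\nabla^rF_\Theta\|\le C_2\varepsilon h^{-r}$, where $C_2=C_2(n,r)$.*
2. *Every solution of (1.1) lies in a cell where $\omega+\operatorname{div}\Theta\ne0$.*
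3. *The germ of $F_\Theta$ at a point is determined by $\Theta$ on at most $C$ edges, which depend only on the point.*

**Proof.** We work in radially parallel frames on balls of radius $Ch$. The Jacobian of $V$ at each zero is a multiple of an orthogonal map. So, for large $N$, the field $V/\|V\|$ is $C/h$-Lipschitz on every facet.

On each facet, precompose this field with a fixed Lipschitz map that fixes the boundary and collapses a central subcube to a point. In that subcube, insert a standard map to $S^{n-1}$ which is constant on the boundary and whose degree is the flow across the facet. Choose the sign so that the index increases in the cell the flow leaves. The resulting unit field is $C/h$-Lipschitz, and its degree on the boundary of a cell $Q$ is $(\omega+\operatorname{div}\Theta)(Q)$.

A $C$-Lipschitz map $\partial[0,1]^n\to S^{n-1}$ of degree zero has a sphere-valued extension with a uniformly bounded Lipschitz constant. To see this, use the Arzelà–Ascoli theorem to choose a finite $1/2$-net of such maps. Extend each member by Hopf's theorem [16]. Join the given map to a nearby member by normalized linear interpolation in a collar.

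Use such an extension in each cell of degree zero, and any $C/h$-Lipschitz vector-valued extension in the other cells. Fix these choices once for each cell and each list of facet values. We obtain a $C/h$-Lipschitz field $U$ of unit length outside the cells of nonzero degree.

Mollify $U$ at scale $ch$, using parallel transport, with $c$ so small that $U$ changes by at most $1/2$. Multiplying by $4\varepsilon$ gives a field with all three properties. ∎

For the rest of this section, assume $\chi\neq0$ and put
$$k=|\chi|,\quad d=10+2n,\quad m=\lceil(\log N)^6\rceil,\quad s=100dkm,\quad P=2dm+s.$$
Identify the cells of each block with $\{1,\dots,N\}^n$, and write $\mathbf e=(1,\dots,1)$.

**Lemma 4.4.** *There is $c_0=c_0(n)>0$ such that, for large $N$, some network of size $t=\lfloor c_0N^{n-1}/m\rfloor$ can be drawn in $G_N$ as follows.*

1. *The nodes $x$ have pairwise disjoint boxes $p_x+\{1,\dots,P\}^n$ in their blocks. We call the cell $p_x+\alpha\mathbf e$ position $\alpha$ of $x$.*
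2. *Each edge $xy$ is represented by $2m$ paths, called lanes, from positions of $x$ to positions of $y$. At each node, the lanes end at distinct positions among the first $2dm$.*
3. *Each edge of $G_N$ is used by lanes at most $C$ times.*

**Proof.** For each vertex $x$ of $H$, choose independent uniform points
$$p_x\in\{0,\dots,\lfloor N/2\rfloor\}^n,\qquad f_x\in\{0,\dots,\lfloor N/2\rfloor\}^{n-1}.$$
We use the same points in all blocks. Reserve $2m$ consecutive positions of $x$ for each of its ten edges in $H$ and for each of the $2n$ facets of the block.

For an edge of $H$, lane $j$ joins the $j$th reserved positions of its ends by changing the coordinates one at a time, in a fixed order. For an edge between blocks, fix coordinates on their common facet. Lane $j$ crosses the facet at $f_x+j(1,\dots,1)$. On each side, it runs from its position to this crossing by changing one coordinate at a time, with the normal coordinate last.

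The corresponding segments of the $2m$ lanes of an edge lie on $2m$ parallel lines, which we call a *ribbon*. Their transversal coordinates are $w+j\sigma$ with $\sigma\in\{\pm1\}^{n-1}$, and $w$ is uniform on at least $(N/2)^{n-1}$ points. The *type* of a ribbon is its direction together with $\sigma$.

In the standard block, include the ribbons for all possible identifications of its facets. There are at most $Ct$ ribbons in all. Each is determined by the random points of one or two vertices of $H$, which we call its ends.

Two ribbons of the same type with disjoint ends share a line with probability at most $4m(N/2)^{1-n}$. The expected number of such pairs is at most $Cc_0t$. The expected number of intersecting pairs of boxes is at most $Ct^2(P/N)^n=o(t)$.

For small $c_0$, some outcome has at most $\eta t$ conflicts of these two kinds. Delete one vertex involved in each conflict, together with its ribbons, to obtain $H'$. The remaining ribbons of a given type through a given line pairwise share an end. There are at most $C$ of them, and at most $C$ types. ∎

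**Theorem 4.5.** *Suppose $\chi\ne0$ and $L/\varepsilon$ is sufficiently large, depending on $\mathcal M$ and $r$. Then*
$$Q_{\rm ran}\ge c\,D(\mathcal M)(L/\varepsilon)^{(n-1)/r}.$$

**Proof.** Let $N$ be the largest odd integer with $C_2\varepsilon(N/\delta)^r\le L$, where $C_2$ corresponds to the bound $B_0(n)$ obtained below. Take the network of Lemma 4.4, and consider a successful method that makes at most $q$ queries.

*The random field.* The *ports* of a node are the positions where its lanes end, together with its last $s$ positions, which we call *spare*. Fix a hidden node $z$, and make the following independent choices.

- Each lane chooses one of its two end nodes uniformly. That node *owns* its port of the lane, and the other port is unowned.
- A uniformly random set $Y$ of $k$ spare ports of $z$ is declared *blank*. All other spare ports are owned by their nodes.

Let $b(x)$ be the number of ports that $x$ owns. Call the positions $1,\dots,b(x)$ the *slots* of $x$. At each node, match the slots to the owned ports by an independent uniform bijection.

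Designate one end of each lane as its terminal, and let each spare port be its own terminal. From each slot, send one unit of flow to the matched port, changing the coordinates in the order $1,\dots,n$. If that port is not the terminal of its lane, continue along the lane.

Call the resulting flow $\Phi$. Each terminal outside $Y$ receives exactly one unit. Hence
$$\operatorname{div}\Phi=\rho_b+\mathbf 1_Y,$$
where $\rho_b$ depends only on $b$.

Consider the route from slot $\alpha$ to port $\beta$ in the box of $x$. Relative to $p_x$, its segment in direction $i$ has transversal coordinates $\beta$ before index $i$ and $\alpha$ after index $i$. So the line of this segment determines $\alpha$ or $\beta$, and carries at most one such route.

It follows that $|\Phi|\le C_3(n)$. Moreover, given $b$, the value of $\Phi$ on an edge can be found by at most $C$ *lookups*. A lookup asks for the owner of a lane, the partner of a port, or the partner of a slot.

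We next find an integer flow $\Xi$ with $|\Xi|\le2$ and
$$\operatorname{div}\Xi=\operatorname{sgn}(\chi)\mathbf 1_Y-\omega.$$
The right side has sum zero. It consists of $k_0$ unit charges, where $k_0$ is independent of $N$. By the integral max-flow min-cut theorem, it suffices to show that the net charge of any set $A$ of cells has absolute value at most $2|\partial A|$.

This is clear if $|\partial A|\ge k_0$. Otherwise, the isoperimetric inequality on $\mathcal M$ shows that $A$ or its complement has a number of cells bounded independently of $N$. We may thus assume $|A|<N$. Through each charge, draw the line of $N$ cells in the first coordinate direction of its block. Each line contains at most two charges, and each line meeting $A$ contains an edge of $\partial A$. This proves the required inequality.

The flow $\Xi-\operatorname{sgn}(\chi)\Phi$ is bounded by $C_3+2$. Its divergence is $-\omega-\operatorname{sgn}(\chi)\rho_b$, which depends only on $b$. For each possible $b$, we can therefore fix in advance an integer flow $\Psi_b$ with this divergence and this bound. Put
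$$\Theta=\operatorname{sgn}(\chi)\Phi+\Psi_b.$$
Then $|\Theta|\le B_0:=2C_3+2$ and $\omega+\operatorname{div}\Theta=\operatorname{sgn}(\chi)\mathbf 1_Y$.

By Lemma 4.3, $F_\Theta\in\mathcal F(r,L)$, and all solutions of (1.1) lie in the box of $z$. Given $b$, the method can be run on $F_\Theta$ with at most $Cq$ lookups.

*From lookups to openings.* A *read* asks for the owner of a lane, or whether a spare port is blank. Given $b$, we can sample the bijections as they are needed, using reads. For a new port, read it and, if it is owned, assign a uniform unmatched slot. For a new slot, read uniformly random ports of the node until an owned unmatched one is found.

Charge a read of a spare port to its node if that node is unopened. Charge a read of a lane to both ends if both are unopened. Declare a node *opened* when it has been charged $m$ times. At the end, also open the at most $C$ nodes whose boxes contain the output.

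Lookups at opened nodes cause no charges. At an unopened node, each trial of a slot lookup succeeds with probability at least $(s-k-m)/P\ge1/2$. Thus the expected number of openings is at most $C(q/m+1)$. The node $z$ is opened with probability at least $2/3$.

*Simulation by a player.* Given how many lanes of an edge each end owns, their arrangement is uniform, and $b$ depends on the lanes only through these numbers. So the experiment has the following equivalent description. For each edge $e=xy$, draw a uniform word of length $2m$ in the letters $x,y$, and hand out its letters in the order in which the lanes are first read. For the spare ports of $z$, use in the same way a word of length $s$ with $k$ uniformly placed blanks.

Let $\theta_e$ count the letters in the second half of the word of $e$ that equal the tail of $e$. These variables are independent with law $\operatorname{Bin}(m,1/2)$.

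A player who is told $\operatorname{div}\theta-k\mathbf 1_z$ can draw the first halves of the words and compute $b$. While both ends of an edge are unopened, only its first half is needed. Once an end is opened, the player learns $\theta_e$ and draws a uniform arrangement of the second half. The player reports every spare port as not blank.

This simulation is exact until $z$ is opened, unless a blank occurs among the first $m$ letters at $z$. That exception has probability at most $km/s\le1/100$. Stop the player after $W$ openings, where $W$ is $100$ times the above bound on their expected number. By Markov's inequality, the player wins with probability at least $2/3-2/100$, for every $z$.

Finally, we modify the binomial law so that it satisfies (4.2). Keep its weights for $|j-m/2|\le m^{2/3}$, continue them on both sides geometrically with ratio $e^{-m^{-1/3}}$, and normalize. The resulting law satisfies (4.2) with $\gamma\le Cm^{-1/3}$, so $\gamma\log t\to0$.

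By Hoeffding's inequality, the total variation change is at most $Cm^{1/3}e^{-m^{1/3}}$ per edge. Since $m^{1/3}\ge(\log N)^2$, the change over the whole network is $o(1)$. Let the player stop on seeing impossible data. The winning probability remains at least $3/5$.

Lemma 4.2 now gives $q/m+1\ge c\,t\,D(G)$. Since $t\to\infty$,
$$q\ge c\,N^{n-1}D(G)\ge c\,\delta^{n-1}D(G)\,(L/\varepsilon)^{(n-1)/r}.$$
The theorem follows from (2.4). ∎

Theorems 3.1 and 4.5 together give the main result.

**Corollary 4.6.** *If $\chi\ne0$ and $L/\varepsilon\ge\kappa_0(\mathcal M,r)$, then (1.2) holds. In this range, derivatives and randomization together reduce the worst-case number of queries by at most a factor depending on $n$ and $r$.*

## 5 Examples

**Example 5.1** (Surfaces). Let $\mathcal M$ be an orientable surface of genus $g\ne1$. Every subgraph of $G$ has genus at most $g$. By [10], a subgraph with $a$ vertices has a set of at most $C\sqrt{(g+1)a}$ vertices whose removal leaves components of size at most $2a/3$. Recursion and (2.4) give
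$$D(\mathcal M)\le C\sqrt{(g+1)\operatorname{area}(\mathcal M)}.$$
For all large $g$, there are hyperbolic surfaces whose Cheeger constant exceeds a positive absolute constant [17]. Their area is $4\pi(g-1)$, so (2.2) shows that this bound is sharp for them. On these surfaces, both complexities are of order $g\,(L/\varepsilon)^{1/r}$ for large $L/\varepsilon$.

**Example 5.2** (A long sphere). Let $n$ be even, and close the cylinder $S^{n-1}\times[0,a]$ with two fixed caps. This manifold has a decomposition into about $a$ blocks with $\delta=1$ and distortion independent of $a$. The proof of (2.3) applies to it.

Repeated bisection of the cylinder gives $D(G)\le C\log a$ for large $a$. Conversely, cutting $w$ edges of a connected graph leaves at most $w+1\le2^w$ components. By induction, $D(G)\ge\log_2|G|$. Hence $D(\mathcal M)$ is of order $\log a$. The volume is of order $a$ and the cross-section is fixed, so the area of a single best cut does not determine the complexity.

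**Example 5.3** (Grassmann manifolds). The real Grassmann manifold of $p$-planes in $\mathbb R^a$, $0<p<a$, has nonzero Euler characteristic exactly when $n=p(a-p)$ is even. In that case Corollary 4.6 applies, and $\Theta(\varepsilon^{-(n-1)/r})$ queries are necessary and sufficient over the whole class $\mathcal F(r,L)$. Special fields, such as Oja's, can be much easier. One may alternate the queries of Algorithm 2.2 with those of either method in [19]. The combined method always solves (1.1), and uses at most about twice as many queries as the faster of the two.

The hypothesis $\chi\ne0$ accounts for the exponent $n-1$.

**Proposition 5.4.** *Suppose $\chi=0$, and restrict $\mathcal F(r,L)$ to fields that have a zero. For $L/\varepsilon$ sufficiently large, depending on $\mathcal M$ and $r$, both complexities lie between $c$ and $C$ times $\operatorname{vol}(\mathcal M)(L/\varepsilon)^{n/r}$.*

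**Proof.** Inspecting every cell gives the upper bound.

For the lower bound, take a smooth unit field $V$, which exists because $\chi=0$. Choose $J\ge c\operatorname{vol}(\mathcal M)h^{-n}$ disjoint balls of radius $h=C(\varepsilon/L)^{1/r}$. Let $\psi_i$ be a standard bump function, compactly supported in ball $i$ and equal to one at its center. The fields $2\varepsilon(1-\psi_i)V$ belong to the class, and the solutions for the $i$th field lie in ball $i$.

Run a method on $2\varepsilon V$. Its $q$ queries and its output meet at most $q+1$ balls. With the same coins, it fails on the field of every other ball. Averaging over $i$ gives $(q+1)/J\ge2/3$. ∎

## 6 Conclusions

On a closed connected manifold with nonzero Euler characteristic, the worst-case cost of solving (1.1) at small tolerance is determined by the dissection depth, up to factors depending on the dimension and the smoothness. A deterministic method using only values of the field attains this cost.

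The constants have not been optimized, the threshold $\kappa_0$ depends on the manifold, and arithmetic work is not counted. It remains open whether $(\varepsilon/L)^{(n-1)/r}Q_{\rm det}$ converges to a multiple of $D(\mathcal M)$ with a coefficient depending only on $n$ and $r$.
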